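# Spline Regression Weighted by the True Covariance: Sharp Thresholds for Failure under Short-Memory Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

When a trend is observed with correlated errors, weighting a regression spline by the true covariance is usually regarded as ideal. Wang, Meyer and Opsomer proved the standard nonparametric rate for the weighted fit under a fixed autoregression, whereas their result for the unweighted fit needs only short memory. This article shows how much of that gap can be closed. The design is equally spaced, and the spectral density $\phi$ is bounded, and bounded below near frequency zero. The splines, shape-constrained or not, have order $r\ge3$ and about $n^{1/(2r+1)}$ knots of bounded mesh ratio. Risk is maximized over trends with bounded $r$th derivative that satisfy the constraint with a margin.

If the set $\{\phi\le x\}$ has measure $O(x^{1/(2r)})$, some choice of knots gives the standard rate. If $\phi(\omega)=o(|\omega-\omega_0|^{2r})$ at one frequency $\omega_0\in(0,\pi)$, no choice does. For finitely many zeros of power type, the strongest lying in $(0,\pi)$, we find the exact order of the risk, truncated at one, for the best and the worst knots. Under one MA(8) process, the weighted quadratic spline is inconsistent for the trend $\sin x$ for every such knot sequence, even with a monotonicity constraint or a quadratic penalty, although ordinary least squares has the standard rate. The same failure occurs for certain autoregressions of logarithmic order with uniformly summable covariances.

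## 1 Literature Review

Regression splines turn trend estimation into linear regression on a growing basis. Huang (1998) bounds the error of such estimators for independent data, and Meyer (2008) develops monotone and convex versions. With splines of order $r$ and about $n^{1/(2r+1)}$ knots, the squared error is of order $n^{-2r/(2r+1)}$, the minimax rate of Stone (1982). We call this the standard rate.

For correlated errors, the Gauss–Markov theorem suggests weighting by the inverse covariance. Adenstedt (1974) shows, for a wide class of stationary errors, that the variance of the weighted estimator of a constant mean is governed by the spectral density near zero. Zhu et al. (2008) find that, for longitudinal data, the leading bias of a regression spline does not depend on the working correlation. Serra et al. (2018) study weighted smoothing splines when the eigenvalues of the correlation matrix stay in a compact subset of $(0,\infty)$.

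Wang, Meyer and Opsomer (2013), cited below as WMO, treat a single time series. Their Theorem 1 yields the standard rate for ordinary least squares whenever the covariances are summable. Their Theorems 2 and 6 yield it for the unconstrained and constrained fits weighted by the true correlation. These two theorems use a fixed stationary AR($p$) process, and their proofs lose a factor equal to the condition number of the covariance matrix. It is natural to ask whether the extra assumption is only an artifact of the proofs.

The closest negative result we know concerns a single regression coefficient. Under infill asymptotics, Bolin and Wallin (2024) show that generalized least squares sends the coefficient of a rough covariate to zero when the response depends on a smoothed version of it. Datta and Stein (2025) give related results on estimability. Our mechanism is similar, with the roughness supplied by the knots of the estimator itself. It also resembles locking in finite element methods (Babuška and Suri, 1992).

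Our positive result on knot choice rests on the solution of the Kadison–Singer problem by Marcus et al. (2015). Nitzan et al. (2016) introduce its use in repeated halving, and Bownik (2024) obtains separated sampling sets by halving along prescribed pairs. Dolbeault et al. (2023) use related ideas for optimal recovery from function values.

We show that short memory is not enough for the weighted fit, and we locate the thresholds at which it fails. Where the spectral density is very small, the weights act as an unintended penalty on the jumps of the spline's highest derivative. This penalty can be strong enough to reduce the fit to one polynomial.

Section 2 defines the estimators. Section 3 proves upper and lower bounds and combines them into exact rates. Section 4 applies them to ARMA errors and to autoregressions of growing order.

## 2 Model Setup and Estimators

The observations are
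$$y_t=\mu_t+\varepsilon_t,\qquad \mu_t=f(t/n),\qquad t=1,\dots,n.$$
The errors are centered and weakly stationary, with covariances $\gamma_h=\int e^{ih\omega}\phi(\omega)$. An integral sign without limits denotes the average over $\omega\in[-\pi,\pi]$. The covariance matrix $R=(\gamma_{s-t})$ is known.

Write $|v|$ for the Euclidean norm, $\|v\|^2=|v|^2/n$, and $|v|_R^2=v'R^{-1}v$. With $\tilde z(\omega)=\sum_t z_te^{-it\omega}$,
$$z^*Rz=\int|\tilde z|^2\phi,\qquad |v|_R^2=\sup_{z\ne0}\frac{|z'v|^2}{z^*Rz},\tag{1}$$
where $z$ may range over $\mathbb R^n$ or $\mathbb C^n$.

Fix a degree $d\ge2$ and put $r=d+1$. Knots are placed on the time scale, $\Xi=\{0=\xi_0<\dots<\xi_K=n\}$, and need not be integers. The spline space $G$ consists of the functions
$$g(x)=g_0(x)+\sum_{j=1}^{K-1}J_j(x-\xi_j)_+^d/d!,\tag{2}$$
with $g_0$ a polynomial of degree at most $d$. We identify $g$ with $(g(1),\dots,g(n))'$.

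For a fixed $1\le\nu\le d-1$, let $G^c=\{g\in G:g^{(\nu)}\ge0\text{ on }[0,n]\}$. The monotone quadratic and convex cubic splines of WMO correspond to $(d,\nu)=(2,1)$ and $(3,2)$. The estimators $\hat\mu^u=Py$ and $\hat\mu^c$ minimize $|y-g|_R$ over $G$ and $G^c$, respectively. Their risks are
$$\rho^u(\Xi)=\sup_{f\in\mathcal F}E\|\hat\mu^u-\mu\|^2,\qquad \rho^c(\Xi)=\sup_{f\in\mathcal F}E\|\hat\mu^c-\mu\|^2,$$
where
$$\mathcal F=\{f\in C^r[0,1]:|f^{(r)}|\le1,\ f^{(\nu)}\ge1\}.$$
The margin $f^{(\nu)}\ge1$ takes the place of WMO's assumption that the projected trend satisfies the constraint. A statement about $\rho$ applies to both risks.

Differencing isolates the jumps $J_j$. Let $\nabla v_t=v_t-v_{t-1}$, with adjoint $\nabla^*u_t=u_t-u_{t+1}$. The cardinal B-spline $N(x)=\nabla^r x_+^d/d!$ is nonnegative and supported on $[0,r]$, and its integer translates sum to one. For a finitely supported sequence $u$, define
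$$Su(x)=\sum_tu_tN(t-x),\qquad V(u)=\int|\tilde u|^2|1-e^{i\omega}|^{2r}\phi.$$
If $u$ is supported on $\{r+1,\dots,n\}$ and $g\in G$, then
$$\sum_jJ_j\,Su(\xi_j)=\sum_tu_t\nabla^rg_t=(\nabla^{*r}u)'g.\tag{3}$$
Hence, by (1),
$$\Big|\sum_jJ_j\,Su(\xi_j)\Big|^2\le V(u)\,|g|_R^2.\tag{4}$$

## 3 Large Sample Theory

### 3.1 Conditions and Preliminary Results

Two conditions are assumed throughout. The first holds for every fixed process whose covariances are absolutely summable with $\sum_{h\in\mathbb Z}\gamma_h>0$. It also allows the process to change with $n$.

**Condition 1.** *For fixed $M$ and $\delta\in(0,1]$, $\phi\le M$ everywhere and $\phi\ge1/M$ on $[-\delta,\delta]$.*

Thus $R$ is positive definite and $|v|^2\le M|v|_R^2$. The second condition is the usual bounded mesh ratio.

**Condition 2.** *For a fixed $b\ge4$, every gap $\xi_j-\xi_{j-1}$ lies in $[m,bm]$, where $m=m_n$ is an integer, $m\to\infty$ and $k=n/m\to\infty$.*

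Let $\mathcal K$ be the collection of these knot sets. All bounds below are for large $n$. The constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on fixed quantities, and not on $\Xi\in\mathcal K$.

The *standard spacing* is $k\asymp n^{1/(2r+1)}$, and the standard rate is $\psi_n=n^{-2r/(2r+1)}$. Ordinary least squares has variance at most $M\dim G/n$ and squared bias $O(k^{-2r})$. It therefore attains $\psi_n$ at the standard spacing.

The first lemma collects standard facts. Part (b) is the projection argument of WMO, and part (c) is a bound for a Christoffel function.

**Lemma 1.**

*(a) $\rho^c\ge\rho^u\ge\|P\mu-\mu\|^2$ for every $f\in C^r[0,1]$ with $|f^{(r)}|\le1$.*

*(b) If $s\in G^c$, then $|\hat\mu-s|_R\le|\mu-s|_R+|P\varepsilon|_R$ for both estimators, and $E|P\varepsilon|_R^2=\dim G$. Consequently $E\|\hat\mu-\mu\|^2\lesssim(|\mu-s|_R^2+k)/n$.*

*(c) If $v_t=\cos(\theta t+\beta)$ with $|\theta|\le\delta/2$, then $|v|_R^2\lesssim n$.*

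*Proof.* (a) For large $A$, the trend $f+Ax^\nu$ belongs to $\mathcal F$. The error of $\hat\mu^u$ does not depend on $A$, and its mean is $P\mu-\mu$. For each realization of the errors, $\hat\mu^c=\hat\mu^u$ once $A$ is large enough. Fatou's lemma gives $\rho^c\ge\rho^u$.

(b) In the norm $|\cdot|_R$, each estimator is the projection of $Py$ onto a closed convex set containing $s$. Hence $|\hat\mu-s|_R\le|P(y-s)|_R$. Also $E|P\varepsilon|_R^2=\operatorname{tr}P$.

(c) For $z\in\mathbb R^n$, write
$$|\tilde z(\theta+\omega)|^2+|\tilde z(\theta-\omega)|^2=W(\sin(\omega/2)),$$
where $W$ is a polynomial of degree below $2n$ that is nonnegative on $[-1,1]$. The Gauss rule with $2n+1$ nodes for the weight $\sqrt{1-x^2}$ has positive weights, and gives weight $\pi/(2n+2)$ to the node $0$. Therefore
$$\frac{\pi W(0)}{2n+2}\le\int_{-1}^1W\big(x\sin(\delta/4)\big)\,dx\lesssim\int_{-\delta}^{\delta}|\tilde z|^2d\omega\lesssim z'Rz.$$
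Since $|z'v|^2\le W(0)$, the claim follows from (1). □

The lower bounds use the trends
$$f_a(x)=(2\pi a)^{-r}\cos(2\pi ax-r\pi/2),\qquad a=1,2,\dots,$$
for which $f_a^{(r)}(x)=\cos(2\pi ax)$. Divide $(0,n]$ into $a$ equal cells, and let $\Pi_a$ be the space of vectors that are polynomials of degree at most $d$ on each cell.

Each cell carries one period of $f_a$. If $n/a$ exceeds a sufficiently large constant, convergence of Riemann sums shows that, on each cell, the squared Euclidean distance from $\mu$ to these polynomials is $\gtrsim(n/a)a^{-2r}$. Together with Lemma 1(c), this gives
$$\operatorname{dist}(\mu,\Pi_a)^2\gtrsim na^{-2r},\qquad |\mu|_R^2\lesssim na^{-2r}.\tag{5}$$
For $a=2K$, at least half of the cells have no knot in their interior. Hence every $\Xi\in\mathcal K$ satisfies
$$\rho^u(\Xi)\gtrsim k^{-2r}.\tag{6}$$

We also need the exponential spline
$$Z_\omega(x)=\sum_te^{i\omega t}N(t-x).$$
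It is continuous, $|Z_\omega|\le1$, and $Z_\omega(x+1)=e^{i\omega}Z_\omega(x)$. Part (a) of the next lemma is classical (Schoenberg, 1973).

**Lemma 2.** *(a) $Z_\omega$ has no real zero for $|\omega|<\pi$, and $Z_\pi$ is not identically zero.*

*(b) Suppose that, for a fixed integer $Q\ge1$ and positive numbers $\tau,\ell$,*
$$\phi(\omega)\le\tau(1+\ell|\omega-\omega_0|)^{2Q}\quad\text{for all real }\omega.\tag{7}$$
*Let $u_t=A(t)e^{i\omega_0t}$, where $A$ has compact support and $Q$ square-integrable weak derivatives. Then*
$$V(u)\lesssim\tau\Big\{\sum_t|A(t)|^2+\ell^{2Q}\int_{\mathbb R}|A^{(Q)}|^2dx\Big\}.$$

*Proof.* (a) We have $Z_0=1$ and $Z_{-\omega}=\overline{Z_\omega}$, so let $0<\omega\le\pi$. On $(t-1,t)$, $Z_\omega^{(d)}=(e^{i\omega}-1)^de^{i\omega t}\ne0$. Choose a complex $c$ such that the $d$th derivative of $\operatorname{Re}(cZ_\omega)$ takes values $\cos(\omega t+\beta)$, none of them zero.

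If $Z_\omega$ has a zero, then all its integer translates are zeros. By Rolle's theorem, this derivative then changes sign at least $L-O(1)$ times on $[0,L]$. But it changes sign at most $L\omega/\pi+O(1)$ times. Thus $\omega=\pi$.

(b) Shift the frequency by $\omega_0$ and use $|\omega|\le(\pi/2)|1-e^{i\omega}|$ on $[-\pi,\pi]$. Parseval's identity gives
$$V(u)\lesssim\tau\sum_t\{|A(t)|^2+\ell^{2Q}|\nabla^QA(t)|^2\}.$$
Now $\nabla^QA(t)$ is an average of $A^{(Q)}$ against a B-spline whose integer translates sum to one. Jensen's inequality finishes the proof. □

### 3.2 Rates of Convergence for Arbitrary Knots

The first theorem extends the positive results of WMO to badly conditioned covariance matrices.

**Theorem 1.** *Let $\tau_n$ be the smallest eigenvalue of $R$, and divide $[-\pi,\pi]$ into equal intervals $I_1,\dots,I_m$. Under Conditions 1 and 2, every $\Xi\in\mathcal K$ satisfies*
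$$\rho(\Xi)\lesssim\frac kn+k^{-2r}+n^{-2r}\sum_{l=1}^m\frac1{\tau_n+\inf_{I_l}\phi}.\tag{8}$$

*Proof.* Let $f\in\mathcal F$. For knots of bounded mesh ratio, quasi-interpolation (de Boor and Fix, 1973) gives $s\in G$ such that $e(x)=f(x/n)-s(x)$ satisfies
$$|e^{(j)}(x)|\lesssim m^{r-j}n^{-r},\qquad 0\le j\le d,\quad 0\le x\le n.$$
The case $j=\nu$ shows that $s\in G^c$ for large $k$.

Extend $e$ beyond each endpoint by its Taylor polynomial of degree $d$, multiplied by a smooth cutoff at scale $m$. The extension has support of length $O(n)$ and is $O(k^{-r})$. The variation of $e^{(d)}$ on any interval of length $m$ is $O(mn^{-r})$. Put
$$v_t=\nabla^re(t)=\int_{\mathbb R}N(t-x)\,de^{(d)}(x).$$
The sum of $|v_t|$ over any $m$ consecutive integers is $O(mn^{-r})$.

We use the averaging device of Gallagher (1970). Let $\theta_l$ be the midpoint of $I_l$, and let $h_t=m^{-1}e^{i\theta_lt}$ for $0\le t<m$. Then $|\tilde h|\ge2/\pi$ on $I_l$, while $h*v$ has $O(n)$ nonzero entries, each $O(n^{-r})$. Hence
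$$\int_{I_l}|\tilde v|^2d\omega\lesssim n^{1-2r}.$$

Since $2z'Rz\ge\int|\tilde z|^2(\phi+\tau_n)$, formula (1) and the Cauchy–Schwarz inequality give
$$|\mu-s|_R^2\le2\int\frac{|\tilde e|^2}{\phi+\tau_n}.$$
The interval $[-\delta,\delta]$ contributes $O(nk^{-2r})$. Elsewhere $|\tilde e|\lesssim|\tilde v|$, and we sum the bounds for the intervals $I_l$. Lemma 1(b) gives (8). □

**Remark 1.** The last term of (8) is at most $mn^{-2r}/\tau_n$, and the largest eigenvalue of $R$ is of order one. At the standard spacing, the standard rate therefore holds whenever the condition number of $R$ is $O(n^{\kappa_1})$, where
$$\kappa_1=\frac{2r(2r-1)}{2r+1}.$$
For quadratic splines, $\kappa_1=30/7$. Section 4.2 shows that this exponent cannot be raised.

The lower bound for arbitrary knots needs the spectral density to be small near one frequency.

**Condition 3.** *Inequality (7) holds with fixed $Q$ and fixed $\omega_0\in(0,\pi)$, and with numbers $\tau>0$ and $4r\le\ell\le m$ that may depend on $n$.*

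**Theorem 2.** *Suppose Conditions 1–3 hold, and put $\lambda=m/(\ell\tau n^{2r})$. For every $\Xi\in\mathcal K$:*

*(a) $\rho(\Xi)\gtrsim\min(1,\lambda)$.*

*(b) $E\|P\varepsilon\|^2\lesssim(1+\lambda^{-1/(2r)})/n$.*

*(c) Let $\hat\mu$ minimize $|y-g|_R^2+\operatorname{pen}(g)$ over $G$ or $G^c$, where $\operatorname{pen}$ is any nonnegative quadratic form, possibly zero or data dependent. For every trend,*
$$E\min_{g_0\in\Pi_1}\|\hat\mu-g_0\|^2\lesssim\frac{|\mu|_R^2+k}{n\lambda}.$$

The expressions in (a) and (b) are the familiar squared bias and variance of a smoothing spline with penalty parameter $\lambda$, although no penalty has been imposed in those parts. By (c), if $\lambda\to\infty$ and $|\mu|_R^2=O(n)$, the fit approaches the space of polynomials of degree at most $d$.

*Proof.* Take a smooth $\chi$ that equals one on $[-1/4,1/4]$ and vanishes outside $(-1/2,1/2)$. For $g\in G$, set
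$$A(x)=\sum_j\frac{J_j}{Z_{\omega_0}(\xi_j)}\,\chi\Big(\frac{x-\xi_j}{\ell}\Big),\qquad u_t=A(t)e^{i\omega_0t}.$$
By Lemma 2(a) and periodicity, $|Z_{\omega_0}|$ is bounded below. The summands have disjoint supports inside $(r,n)$. Since $r\le\ell/4$, we have $Su(\xi_j)=J_j$. Lemma 2(b) gives $V(u)\lesssim\ell\tau\sum_jJ_j^2$. Substituting into (4),
$$\sum_jJ_j^2\lesssim\ell\tau\,|g|_R^2.\tag{9}$$

Let $a\le k$, and consider a cell of length $L=n/a$. It contains $O(L/m)$ knots. By (2), $g$ differs there from a polynomial by at most $L^d\sum|J_j|$, where the sum is over those knots. The squared distance on the cell is thus $\lesssim L^{2r}m^{-1}\sum J_j^2$. Adding over cells and using (9),
$$\operatorname{dist}(g,\Pi_a)^2\lesssim\lambda^{-1}a^{-2r}|g|_R^2.\tag{10}$$

For (a), let $a$ be the least positive integer with $\lambda a^{2r}\ge C_1$, where $C_1$ is a large constant. If $a>k$, then $\lambda\lesssim k^{-2r}$ and (6) suffices. Otherwise take $f=f_a$. Since $|P\mu|_R\le|\mu|_R$, (5) and (10) give
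$$\operatorname{dist}(P\mu,\Pi_a)^2\lesssim C_1^{-1}na^{-2r},\qquad \operatorname{dist}(\mu,\Pi_a)^2\gtrsim na^{-2r}.$$
For large $C_1$, it follows that $\|P\mu-\mu\|^2\gtrsim a^{-2r}\asymp\min(1,\lambda)$. Apply Lemma 1(a).

For (b), choose a basis $g_1,g_2,\dots$ of $G$ that is orthonormal for $|\cdot|_R$ and orthogonal for $|\cdot|$, with $\sigma_j=|g_j|^2$ decreasing. Then $E|P\varepsilon|^2=\sum_j\sigma_j$ and $\sigma_j\le M$. The span of $g_1,\dots,g_{ra+1}$ contains a nonzero vector that is Euclidean-orthogonal to $\Pi_a$. By (10), $\sigma_{ra+1}\lesssim\lambda^{-1}a^{-2r}$. Thus $\sigma_j\lesssim\min(1,\lambda^{-1}j^{-2r})$ for $j>r$, and summation proves (b).

For (c), optimality along the ray through $\hat\mu$ gives
$$|\hat\mu|_R^2+\operatorname{pen}(\hat\mu)=(Py)'R^{-1}\hat\mu.$$
Hence $|\hat\mu|_R\le|Py|_R$, and $E|\hat\mu|_R^2\le|\mu|_R^2+\dim G$. Now use (10) with $a=1$. □

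### 3.3 Unfavorable Knots

The knots can make a high frequency indistinguishable from a low one. The next theorem shows that bounded displacements suffice for this, even though the gaps between knots tend to infinity.

**Theorem 3.** *Suppose Conditions 1 and 2 hold and $\phi(\omega)\lesssim|\omega-\omega_0|^{2q}$, with fixed $q>0$ and $\omega_0\in(0,\pi]$. Start from any knots with gaps in $[2m,3m]$. Each interior knot can be moved by $O(1)$ so that the resulting $\Xi\in\mathcal K$ satisfies*
$$\rho(\Xi)\gtrsim\min(1,n^{2(q-r)}).$$
*If $q\ge r$, this can be done so that, for one fixed $f\in\mathcal F$ and some $c>0$, both estimators satisfy $\Pr(\|\hat\mu-\mu\|\ge c)\to1$.*

*Proof.* Put $Q=\lceil q\rceil$ and
$$A(x)=\{(x-r)_+(n-x)_+/n^2\}^Q,\qquad u_t=A(t)\cos(\omega_0t).$$
Inequality (7) holds with $\ell=n$ and $\tau\asymp n^{-2q}$. Taking a real part does not increase $V$, so Lemma 2(b) gives $V(u)\lesssim n^{1-2q}$.

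Uniformly for $m\le x\le n-m$,
$$Su(x)/A(x)=\operatorname{Re}Z_{\omega_0}(x)+O(1/m).$$
The function $Z_{\omega_0}$ is not identically zero, and a unit shift rotates it by $\omega_0$. For $\omega_0=\pi$ it is real and changes sign under this shift. Hence there are constants $c_1,L>0$ such that $Su/A$ takes values above $c_1$ and below $-c_1$ on every subinterval of $[m,n-m]$ of length $L$.

Let $a$ be the least positive integer with $a^r\ge C_1n^{(r-q)_+}$, where $C_1$ is chosen below. Note that $a=o(n)$. Take a smooth nonzero $\chi\ge0$ supported in $[1/4,3/4]$, and set
$$h_t=c_2\,\chi(t/n)\cos(2\pi at/n).$$
A small constant $c_2$, independent of $a$, ensures $|Sh|\le c_1A$. By the intermediate value theorem, each interior knot can be moved by at most $L$ to a point where $Su=Sh$. The new gaps lie in $[m,4m]$.

Put $w=\nabla^{*r}h$, so that $|w|\lesssim n^{1/2}(a/n)^r$. For every spline $g$ on the new knots, (3) and (4) give
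$$|w'g|=\Big|\sum_jJ_j\,Su(\xi_j)\Big|\lesssim n^{1/2-q}|g|_R.\tag{11}$$

Now take $f=f_a$. Since $\nabla^r\mu_t=n^{-r}\{\cos(2\pi at/n)+O(a/n)\}$,
$$w'\mu=\sum_th_t\nabla^r\mu_t\gtrsim n^{1-r},$$
with a constant independent of $a$. On the other hand, (5) and (11) give
$$|w'P\mu|\lesssim n^{1-q}a^{-r}\le C_1^{-1}n^{1-r}.$$
For large $C_1$, therefore, $|P\mu-\mu|\gtrsim n^{1-r}/|w|\gtrsim n^{1/2}a^{-r}$. Lemma 1(a) gives the risk bound.

If $q\ge r$, then $a$ is fixed. Take $f=f_a+2x^\nu\in\mathcal F$ and $s_t=2(t/n)^\nu$. Then $s\in G^c$ and $w's=0$. Lemma 1(b) and (5) give
$$|\hat\mu-s|_R\le Cn^{1/2}a^{-r}+o_p(n^{1/2}).$$
The same comparison, with (11) applied to $\hat\mu-s$, proves the last assertion. □

### 3.4 Favorable Knots

With well-chosen knots, it suffices to control the size of the set where $\phi$ is small. Nothing is assumed about the shape of that set.

**Theorem 4.** *Under Conditions 1 and 2, there is a constant $c_0>0$ with the following property. If*
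$$0<\tau\le c_0m^{-2r}\qquad\text{and}\qquad\int\frac{\tau}{\tau+\phi}\le\frac{c_0}m,$$
*then some $\Xi\in\mathcal K$, depending neither on $f$ nor on the data, satisfies*
$$\sup_{f\in\mathcal F}\|P\mu-\mu\|^2\lesssim\frac{n^{-2r}}\tau,\qquad \min\{1,\rho(\Xi)\}\lesssim\frac kn+\frac{n^{-2r}}\tau.$$

The proof uses the following special case of Theorem 1.5 of Bownik (2024), with a weaker constant. A short derivation is included.

**Lemma 3.** *Let finitely many vectors in a Euclidean space satisfy $\sum v_tv_t'\le I$ and $|v_t|^2\le\eta\le1$, and let them be grouped in pairs. One vector can be kept from each pair so that*
$$\Big\|2\sum_{\rm kept}v_tv_t'-\sum_{\rm all}v_tv_t'\Big\|_{\rm op}\le10\sqrt\eta.$$

*Proof.* Theorem 1.4 of Marcus et al. (2015) states the following. If independent, finitely supported random vectors satisfy $\sum Ex_jx_j'=I$ and $E|x_j|^2\le\epsilon$, then $\|\sum x_jx_j'\|_{\rm op}\le(1+\sqrt\epsilon)^2$ with positive probability.

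For each pair $v,w$, use the stacked vector $(v+w,\pm(v-w))/\sqrt2$ with an independent fair sign, and take $\epsilon=2\eta$. Add short deterministic vectors in each half to make the expected sum equal to $I$. The random sum has identity diagonal blocks and off-diagonal block
$$X=\tfrac12\sum\pm(v+w)(v-w)'.$$
Its norm is $1+\|X\|_{\rm op}$, so $\|X\|_{\rm op}\le5\sqrt\eta$ for some signs. Finally, $X+X'=\sum\pm(vv'-ww')$. □

*Proof of Theorem 4.* We first choose the knots and then construct an approximating spline. Splitting the integral at $\pm\delta$ and using Condition 1,
$$\eta:=\int\frac{\tau}{\tau+|1-e^{i\omega}|^{2r}\phi}\lesssim\tau^{1/(2r)}+\int\frac\tau{\tau+\phi}.$$
Thus $m\eta$ can be made as small as we wish by the choice of $c_0$.

By Lemma 2(a), there are $\alpha\in[0,1)$ and $\beta>0$ such that $\beta\le|Z_\omega(\alpha)|^2\le1$ for all $\omega$. For integers $t$,
$$Su(t+\alpha)=\int\tilde u(\omega)e^{i\omega t}Z_\omega(\alpha).$$
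For real $u$, Parseval's identity and the Cauchy–Schwarz inequality give
$$\beta|u|^2\le\sum_tSu(t+\alpha)^2\le|u|^2,\qquad Su(t+\alpha)^2\le\eta\{|u|^2+V(u)/\tau\}.\tag{12}$$

Equip the real sequences supported on $\{1,\dots,2n\}$ with the squared norm $|u|^2+V(u)/\tau$. In orthonormal coordinates, let $v_t$ represent the functional $u\mapsto Su(t+\alpha)$. By (12), $\sum v_tv_t'\le I$ and $|v_t|^2\le\eta$.

Choose an integer $L$ with $10m\le2^{L-1}<20m$. Let $T_0$ be an interval of integers that contains every $t$ with $v_t\ne0$ and whose length is a multiple of $2^{L+1}$. We halve it $L+1$ times, obtaining $T_1,\dots,T_{L+1}$.

In the first $L$ rounds, pair consecutive survivors. Then $T_L$ has one point in each successive block of length $2^L$. Any three of its points span more than $2^L$, so the pairs at distance below $2^{L-1}$ are disjoint. Use these pairs in the last round, and pair the remaining points arbitrarily. The points of $T=T_{L+1}$ are then at least $10m$ apart.

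Put $F_l=2^l\sum_{t\in T_l}v_tv_t'$. As long as $F_l\le2I$, Lemma 3 applied to $2^{(l-1)/2}v_t$ lets us select survivors with
$$\|F_{l+1}-F_l\|_{\rm op}\le15\sqrt{2^l\eta}.$$
These bounds sum to $O(\sqrt{m\eta})$, which is at most $\beta/2$ for small $c_0$. By induction every round is possible, and $\|F_{L+1}-F_0\|_{\rm op}\le\beta/2$. Therefore
$$2^{L+1}\sum_{t\in T}Su(t+\alpha)^2\ge\beta|u|^2-\tfrac\beta2\{|u|^2+V(u)/\tau\}.$$

Choose an integer $h\in[0,8m)$ such that $h$ and $h+n$ are both at distance at least $m$ from $T+\alpha$. This is possible because each requirement excludes at most $2m$ values. Take as interior knots the points of $T+\alpha-h$ in $(0,n)$, and subdivide long gaps so that all gaps lie in $[m,2m]$.

If $u$ is supported on $\{r+1,\dots,n\}$, then $Su$ vanishes outside $(0,n)$. Since $V$ is translation invariant, every such $u$ satisfies
$$|u|^2\lesssim|u|_*^2:=V(u)/\tau+m\sum_jSu(\xi_j)^2.\tag{13}$$

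Now let $f\in\mathcal F$, so that $|\nabla^r\mu_t|\le n^{-r}$. By (13), the functional $u\mapsto\sum_tu_t\nabla^r\mu_t$ has a representer $u^0$ for the norm $|\cdot|_*$ with $|u^0|_*^2\lesssim n^{1-2r}$. Define
$$e=R\,\nabla^{*r}u^0/\tau,\qquad J_j=m\,Su^0(\xi_j).$$
The representation says precisely that
$$\nabla^r\mu_t=\nabla^re_t+\sum_jJ_jN(t-\xi_j),\qquad r<t\le n.$$
Thus $s=\mu-e$ is a spline with jumps $J_j$, and
$$\tau|\mu-s|_R^2+m^{-1}\sum_jJ_j^2=|u^0|_*^2\lesssim n^{1-2r}.\tag{14}$$
The bias bound follows because $|P\mu-\mu|^2\le M|\mu-s|_R^2$.

For the risk bound we may assume that $n^{-2r}/\tau$ is below a small constant, since otherwise the bound is trivial. Put $D(x)=f(x)-s(nx)$ on $[0,1]$. By (14), the total variation of $D^{(d)}$ is at most
$$1+n^d\sum_j|J_j|\le1+n^d\Big(k\sum_jJ_j^2\Big)^{1/2}\lesssim1,$$
and $n^{-1}\sum_tD(t/n)^2\lesssim n^{-2r}/\tau$.

These two facts force $|D^{(\nu)}|\le1$ when $n^{-2r}/\tau$ is small and $n$ is large. To see this, take any sequence of such functions with $n\to\infty$ and discrete norms tending to zero. Each is a polynomial of degree at most $d$ plus a remainder with uniformly bounded derivatives up to order $d$. The discrete norms then bound the polynomials. By the Arzelà–Ascoli theorem the sequence is relatively compact in $C^{d-1}[0,1]$, and its only possible limit is zero. Since $\nu\le d-1$, the claim follows.

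As $f^{(\nu)}\ge1$, we conclude that $s\in G^c$. Lemma 1(b) and (14) complete the proof. □

### 3.5 Sharp Conditions and Exact Rates

Theorems 2 and 4 meet at the exponent $1/(2r)$.

**Corollary 1.** *Let $\phi$ be fixed, assume Conditions 1 and 2, and use the standard spacing.*

*(a) If $\{\omega\in[-\pi,\pi]:\phi(\omega)\le x\}$ has measure $O(x^{1/(2r)})$ as $x\downarrow0$, then $\inf_{\mathcal K}\rho\asymp\psi_n$. In particular, this holds if $\phi^{-1/(2r)}$ is integrable.*

*(b) If $\phi(\omega)=o(|\omega-\omega_0|^{2r})$ at some $\omega_0\in(0,\pi)$, then $\psi_n^{-1}\inf_{\mathcal K}\rho\to\infty$.*

*Proof.* In case (a),
$$\int\frac\tau{\tau+\phi}\lesssim\int_0^\infty\frac{\tau x^{1/(2r)}}{(\tau+x)^2}\,dx\lesssim\tau^{1/(2r)}.$$
Apply Theorem 4 with $\tau$ a small multiple of $m^{-2r}$, and use (6).

In case (b), Condition 3 holds with $\ell=m$, $Q=r+1$ and
$$\tau=\sup_\omega\phi(\omega)(1+m|\omega-\omega_0|)^{-2r-2}=o(m^{-2r}).$$
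Hence $\lambda k^{2r}\to\infty$, and Theorem 2(a) applies. □

Exact rates require a description of the zeros.

**Condition 4.** *The density $\phi$ is fixed and $\phi(\omega)\asymp\prod_l|e^{i\omega}-e^{i\omega_l}|^{2q_l}$, for finitely many distinct nonzero $\omega_l\in(-\pi,\pi]$ and real $q_l>0$.*

Put $q=\max_lq_l$. We call $q$ *interior* if it is attained at some $\omega_l\in(0,\pi)$.

**Corollary 2.** *Under Conditions 1, 2 and 4, at the standard spacing,*
$$\min\Big(1,\sup_{\mathcal K}\rho\Big)\asymp\min\big(1,\ \psi_n+n^{2(q-r)}\big).\tag{15}$$
*If $q$ is interior, then also*
$$\min\Big(1,\inf_{\mathcal K}\rho\Big)\asymp\min\big(1,\ \psi_n+\psi_n^{\,1+2(r-q)}\big).\tag{16}$$
*The upper bound in (16) holds whether or not $q$ is interior.*

*Proof.* The set $\{\phi\le x\}$ has measure $O(x^{1/(2q)})$, and $|\tilde z|^2\le n|z|^2$. For small $c$, the set $\{\phi\le cn^{-2q}\}$ therefore carries at most half of $\int|\tilde z|^2$. This gives the known bound $\tau_n\gtrsim n^{-2q}$ (see Böttcher and Grudsky, 1998).

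Grouping the intervals $I_l$ by their distance from the zeros, the sum in (8) is
$$\lesssim n^{2q}+\sum_{j=1}^m(m/j)^{2q}\lesssim n^{2q}+m\log m.$$
Since $n^{-2r}m\log m\lesssim k^{-2r}$, Theorem 1 gives the upper bound in (15). Theorem 3 and (6) give the lower bound.

The calculation in Corollary 1(a), with $\max(q,r)$ in place of $r$, shows that Theorem 4 applies with $\tau\asymp m^{-2\max(q,r)}$. If $q$ is interior, Condition 3 holds with $\ell=m$, $Q=\lceil q\rceil$ and $\tau\asymp m^{-2q}$. Theorem 2 then applies with $\lambda\asymp m^{2q}n^{-2r}$. At the standard spacing, $m^{2q}n^{-2r}\asymp\psi_n^{1+2(r-q)}$. Together with (6), this proves (16). □

The next result gives the number of knots needed to overcome a zero with $q>r$.

**Corollary 3.** *Suppose Conditions 1, 2 and 4 hold, with $q>r$ interior. Then $\inf_{\mathcal K}\rho\to0$ if and only if $k/n^{1-r/q}\to\infty$. The standard rate requires*
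$$k\gtrsim k^*=n^{1-2r^2/\{(2r+1)q\}},$$
*and the unconstrained estimator attains it with suitable knots when $k\asymp k^*$.*

*Proof.* Let $\lambda=m^{2q}n^{-2r}$. The preceding applications of Theorems 2 and 4 are valid for any spacing, and give
$$\min(1,\lambda)\lesssim\min\Big(1,\inf_{\mathcal K}\rho\Big)\lesssim\lambda+k/n.$$
Since $k/n\to0$, this proves the first two assertions. If $k\asymp k^*$, then $\lambda\asymp\psi_n$. The squared bias in Theorem 4 and the variance in Theorem 2(b) are then both $O(\psi_n)$. □

## 4 Examples

### 4.1 ARMA Errors

Let $\Phi(B)\varepsilon_t=\Theta(B)\zeta_t$, where $B$ is the backshift operator and $\zeta_t$ is white noise with unit variance. Assume that $\Phi$ has no root on the unit circle and that $\Theta(1)\ne0$. The covariances decay geometrically, so WMO's short-memory condition holds.

Let $q$ be the largest multiplicity of a root of $\Theta$ on the unit circle, with $q=0$ if there is none. At the standard spacing, Theorem 1 and Corollary 2 give Table 1.

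| Multiplicity | Best knots in $\mathcal K$ | Worst knots in $\mathcal K$ |
|---|---|---|
| $q\le d$ | $\rho\asymp\psi_n$ | $\rho\asymp\psi_n$ |
| $q=d+1$ | $\rho\asymp\psi_n$ | $\rho\gtrsim1$ |
| $q\ge d+2$, at a nonreal root | $\rho\gtrsim1$ | $\rho\gtrsim1$ |

*Table 1: Risk of the weighted spline of degree $d$, constrained or not. Ordinary least squares has the standard rate in every cell.*

For a concrete case, take quadratic splines with $k\asymp n^{1/7}$, the increasing trend $f(x)=\sin x$, and the MA(8) errors
$$\varepsilon_t=(1+B+B^2)^4\zeta_t.$$
Here $q=4$, $\omega_0=2\pi/3$ and $\lambda\asymp n^{6/7}$. By Lemma 1(c) and Theorem 2(c), the weighted fit lies within $O_p(n^{-3/7})$ of a single parabola in the norm $\|\cdot\|$. It is therefore inconsistent. This holds for every knot sequence in $\mathcal K$, with or without the monotonicity constraint and a quadratic penalty.

By Corollary 3, uniform consistency of the unpenalized fit over $\mathcal F$ requires $k/n^{1/4}\to\infty$. The standard rate requires $k\gtrsim n^{5/14}$.

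**Remark 2.** The bounded mesh ratio, normally a safeguard, is essential to this failure. In the example, write $\mu=\Theta(B)\mu^0$ with
$$\mu^0_t=\operatorname{Im}\{e^{it/n}/\Theta(e^{-i/n})\}.$$
Approximate $\mu^0$ on $[-8,n]$ to within $O(k^{-3})$ by a spline $s^0$ with the given interior knots. Then $s=\Theta(B)s^0$ is a spline with the clustered knots $\xi_j,\xi_j+1,\dots,\xi_j+8$. By (1),
$$|\mu-s|_R^2\le\sum_{t=-7}^n(\mu_t^0-s_t^0)^2\lesssim nk^{-6}.$$
The enlarged spline space still has dimension $O(k)$. On these knots, the unconstrained weighted fit estimates $\sin x$ at the standard rate.

### 4.2 Autoregressive Errors of Growing Order

For any AR($p$) process satisfying Condition 1, $1/\phi$ is a polynomial of degree $p$ in $\cos\omega$ that is bounded by $M$ on $[\cos\delta,1]$. Chebyshev's bound on the growth of polynomials gives $1/\phi\le Me^{Cp}$, with $C$ depending on $\delta$. By Remark 1, the standard rate persists for $p\le c\log n$ with a small constant $c$.

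This logarithmic range is of the right order. Consider
$$\phi_p(\omega)=\frac1{H_p(1-\cos\omega)},\qquad H_p(x)=\sum_{j=0}^px^j.$$
By the Fejér–Riesz theorem, $\phi_p$ is the spectral density of a stationary AR($p$) process. Since $\cos\omega\le\phi_p\le1$, Condition 1 holds uniformly in $p$.

Comparing coefficients shows that $H_p'\le H_p^2$ on $[0,\infty)$, so $|\phi_p'|\le1$. Parseval's identity then gives $\sum_{h\in\mathbb Z}h^2\gamma_h^2\le1$, and hence $\sum_{h\ge1}|\gamma_h|<1$. Thus WMO's short-memory condition also holds uniformly.

**Corollary 4.** *Let the errors have density $\phi_p$ with $p\sim\kappa\log_2n$, and use the standard spacing. Let $\kappa_1$ be as in Remark 1, and put $\kappa_2=4r^2/(2r+1)$. For every knot sequence in $\mathcal K$:*

*(a) if $\kappa<\kappa_1$, then $\rho\asymp\psi_n$;*

*(b) if $\kappa_1\le\kappa\le\kappa_2$, then $\rho=n^{\kappa-\kappa_2+o(1)}$;*

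*(c) if $\kappa>\kappa_2$, then both estimators, with or without a quadratic penalty, are inconsistent for $f(x)=\cos(x-\nu\pi/2)$, which satisfies $f^{(\nu)}>0$ on $[0,1]$.*

*Proof.* We have $\phi_p\ge2^{-p-1}$ and $mn^{-2r}\asymp n^{-\kappa_2}$. Theorem 1 gives $\rho\lesssim\psi_n+2^pn^{-\kappa_2}$. With (6), this proves (a) and the upper bound in (b).

Fix a small $\epsilon>0$. Choose $\omega_0<\pi$ with a neighborhood on which $1-\cos\omega\ge2^{1-\epsilon}$. On that neighborhood, $\phi_p\le\tau:=2^{-(1-\epsilon)p}$. Take $\ell=n^\epsilon$ and a fixed integer $Q>\kappa/(2\epsilon)$. Outside the neighborhood, the right side of (7) exceeds one for large $n$. Condition 3 therefore holds, with
$$\lambda=n^{\kappa-\kappa_2-\epsilon(1+\kappa)+o(1)}.$$
Since $\epsilon$ is arbitrary, Theorem 2(a) completes (b). If $\kappa>\kappa_2$, then $\lambda\to\infty$ for small $\epsilon$, and (c) follows from Theorem 2(c) and Lemma 1(c). □

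The condition number in this example is at most $2^{p+1}=n^{\kappa+o(1)}$, and the standard rate fails for every $\kappa>\kappa_1$. The exponent in Remark 1 is therefore sharp.

The rate results of WMO thus extend well beyond a fixed autoregression, but not to all short-memory errors. The thresholds proved here concern weighting by the true covariance and do not describe estimated weights. Theorem 4 gives no efficient algorithm for finding its knots. The lower bound in (16) is not established when the strongest zero lies only at frequency $\pi$.
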